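# Voting with Partial Orders: Scoring Rules that Elect Only Possible Winners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a voting rule for partial orders *sound* for a classical scoring rule if every alternative it elects wins under that scoring rule for some completion of the ballots. Assuming Anonymity, Neutrality, Reinforcement, and Continuity, we characterise the rules that are sound for Plurality and those that are sound for Anti-Plurality. We then study the rule that averages scores uniformly over all completions. With at least 13 alternatives, it is sound for exactly three scoring rules: Plurality, Anti-Plurality, and their sum $(1,0,\dots,0,-1)$.

## 1 Introduction

Suppose a group has agreed on a scoring rule, but its members submit partial orders rather than full rankings. The rule must then be extended. Endriss and Fioravanti (2024) identify and axiomatise two families of extensions, the *Plurality Class* and the *Anti-Plurality Class*. Their members agree with the original rule when all ballots are complete. Once a comparison is missing, however, an extension may elect an alternative that the original rule rejects no matter how the gaps are filled.

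**Example 1.** One voter reports $b\succ c\succ d\succ a$. Two others place $a$ above $b$, $c$, and $d$, and do not compare those three. The Uniform Anti-Plurality rule deducts a point from every minimal alternative of a ballot, so it elects $a$ alone. But in any completion the last two voters veto at most two of $b,c,d$. The remaining one defeats $a$.

One might hope to avoid this by averaging scores over all completions. Consider the Borda rule and the ballots
$$b\succ c\succ a\succ d,\qquad c\succ d\succ a\succ b,\qquad d\succ b\succ a\succ c,$$
together with one ballot that only says that $a$ is best. Every alternative has average score 6, so $a$ is among the winners. Yet in every completion $a$ has 6 points and some rival has 7. △

We call an extension *sound* if it never elects such an alternative, and we ask which extensions are sound.

Within the family of positional scoring rules, we answer this completely for Plurality and Anti-Plurality. Soundness for Plurality forces a rule into the Plurality Class, where it amounts to two conditions: a ballot awards at most one point to each alternative, and at least one point in total. For Anti-Plurality the answer is not the mirror image: a ballot may deduct at most one point in total.

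Our main contribution concerns averaging. With at least five alternatives, Plurality and Anti-Plurality are the only scoring rules for which *every* neutral way of averaging over completions is sound. For the *uniform* average there is a third: the Best-Worst rule $(1,0,\dots,0,-1)$. Its soundness holds for any number of alternatives, and we prove it by a probabilistic argument. With at least 13 alternatives there is no fourth. With at least 26, every other scoring rule admits a profile whose unique winner on average loses in all completions, so tie-breaking cannot help. We also determine, for at least four alternatives, when *some* neutral way of averaging is sound.

An alternative that wins in some completion is a *possible winner* (Konczak and Lang, 2005). Work on this notion has mostly been computational. Building on Xia and Conitzer (2011), Betzler and Dorn (2010) and Baumeister and Rothe (2012) show that recognising possible winners is NP-complete for every pure scoring rule except Plurality and Anti-Plurality, where it is a flow problem. Best-Worst was the last case to be proved hard, so our classification differs from theirs at precisely this rule. For weak orders, Kenig (2018) gives flow algorithms for $k$-approval and Best-Worst. We use the same flow structure, but Best-Worst does not have it on general partial orders.

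The winners under averaged scores are the *most expected winners* of Ping and Stoyanovich (2023), who study how to compute them. Lu and Boutilier (2011) observe that another method, minimax regret, can select an alternative that is not a possible winner. We know of no earlier classification of the scoring extensions that avoid doing so.

Section 2 sets out the model, rules, and axioms. Section 3 contains the results and an application to approval voting. Section 4 summarises them and states what remains open.

## 2 The Model

We adopt the variable-electorate model of Endriss and Fioravanti (2024) and add the notion of a completion.

### 2.1 Partial Orders and Their Completions

Fix a set $A$ of $m\ge3$ alternatives. A *preference* $\succ$ is a strict partial order on $A$. Its *top* $T(\succ)$ and *bottom* $B(\succ)$ are its sets of maximal and minimal elements. We write $T$ and $B$ when the preference is clear. A *profile* assigns a preference to each of finitely many voters, and a *voting rule* $F$ maps profiles to non-empty subsets of $A$.

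For $z\in\mathbb R^A$ and $U\subseteq A$, put $z(U)=\sum_{y\in U}z(y)$. The unit vector of $a$ is $e_a$, and inequalities between vectors are coordinatewise.

A *scoring vector* is a real vector $\alpha$ with $\alpha_1\ge\dots\ge\alpha_m$ and $\alpha_1>\alpha_m$, considered up to positive affine transformations. Examples are:

- *Plurality*, $(1,0,\dots,0)$, and *Anti-Plurality*, $(0,\dots,0,-1)$;
- *Best-Worst*, $(1,0,\dots,0,-1)$ (see García-Lapresta et al., 2010);
- *$k$-approval*, with $k$ ones followed by zeros, for $1\le k\le m-1$.

For a linear order $L$, the vector $v_L$ gives $\alpha_j$ to the alternative in position $j$. A *completion* of a preference is a linear order containing it. A completion of a profile completes each ballot, and its *total* is the sum of the resulting vectors $v_L$. An alternative is a *possible winner* if it maximises the total of some completion.

### 2.2 Classes of Voting Rules

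A *positional scoring function* $s$ assigns a vector $s_\succ\in\mathbb R^A$ to each preference, in a way that commutes with renaming alternatives. The *positional scoring rule* $F_s$ elects the maximisers of $S=\sum_i s_{\succ_i}$. The rule is unchanged if we multiply $s$ by a positive number. It is also unchanged by a *shift*, which adds a constant to all scores of the preferences in one isomorphism class. The empty preference always has constant scores, so the next definition places no condition on it.

**Definition 1** (Endriss and Fioravanti, 2024). The rule $F_s$ is in the **Plurality Class** if, after shifts, each $s_\succ$ is non-negative, non-zero, and vanishes outside $T$. It is in the **Anti-Plurality Class** if, after shifts, each $s_\succ$ is non-positive, non-zero, and vanishes outside $B$. The **Simple** subclasses require $s_\succ$ to be constant on $T$ or on $B$, respectively. For the **Uniform** rules this constant is always $1$ or $-1$, respectively.

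The following rules treat a ballot as a lottery over its completions.

**Definition 2.** A positional scoring rule $F_s$ is a **lottery rule** for $\alpha$ if each $s_\succ$ is a convex combination of the vectors $v_L$ of the completions of $\succ$. The **Expected rule** for $\alpha$ weights all completions equally.

By a ballot that *ties positions* $i,\dots,j$ we mean one that is linear except that the alternatives occupying those positions are mutually incomparable. By symmetry, every lottery rule gives each of them the mean of $\alpha_i,\dots,\alpha_j$.

### 2.3 Axioms

We use four standard axioms. *Anonymity* and *Neutrality* ask for symmetric treatment of voters and of alternatives. *Reinforcement* says that when two disjoint electorates have common winners, their union elects exactly those. *Continuity* says that, for any profiles $\mathbf P$ and $\mathbf Q$, sufficiently many copies of $\mathbf P$ together with $\mathbf Q$ elect a subset of $F(\mathbf P)$. To these we add one more.

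**Axiom ($\alpha$-Soundness).** For every profile $\mathbf P$, each member of $F(\mathbf P)$ is a possible winner under $\alpha$.

The five axioms are compatible for every $\alpha$. Give each alternative the best score it receives in any completion of the ballot, as in the optimistic scoring of truncated ballots (Baumeister et al., 2012). If we complete all ballots with a winner $w$ as high as possible, then $w$ keeps its score and no rival gains.

## 3 Results

We start from a known result, which goes back to Young (1975), Myerson (1995), and Kruger and Terzopoulou (2020).

**Theorem 1** (Endriss and Fioravanti, 2024, Theorem 1). *The voting rules for partial orders that satisfy Anonymity, Neutrality, Reinforcement, and Continuity are exactly the positional scoring rules.*

We need three lemmas. Fix an alternative $w$. From now on, $U$ ranges over the non-empty subsets of $A\setminus\{w\}$, and the *lead* of $U$ over $w$ in a vector $z$ is
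$$\ell_U(z)=z(U)-|U|\,z(w).$$
If $F_s$ elects $w$, then $\sum_i\ell_U(s_{\succ_i})\le0$ for all $U$.

A *slot* is a pair $(C,k)$ with $C\subseteq A\setminus\{w\}$ and $0\le k\le|C|$. We fill it by giving one point each to $k$ distinct members of $C$. A *menu* is the set of all vectors obtained from a fixed integer vector by filling a fixed list of slots. Deducting a point from a freely chosen member of $C$ also has this form: deduct a point from all of $C$ and use the slot $(C,|C|-1)$.

A menu $M$ is *available* for $\succ$ if each of its members equals $v_L$ for a completion $L$ of $\succ$. Put $\delta_M(U)=\min_{z\in M}\ell_U(z)$. The first lemma is a form of the supply–demand theorem for flows (Gale, 1957).

**Lemma 2.** *Suppose $M_i$ is available for voter $i$'s preference, for every $i$, and $\sum_i\delta_{M_i}(U)<1$ for all $U$. Then $w$ is a possible winner. In particular, $F_s$ is sound if, for every $w$, each preference has an available menu $M$ with*
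$$\delta_M(U)\le\ell_U(s_\succ)\quad\text{for all }U.\tag{1}$$

*Proof.* Fill each slot $(C_j,k_j)$ with a set $D_j$ so that the total $z$ minimises $\sum_y\max\{0,z(y)-z(w)\}$. Suppose $z(y_0)>z(w)$. Draw an arc $x\to y$ whenever $x\in D_j$ and $y\in C_j\setminus D_j$ for some $j$. Let $U$ be the set reachable from $y_0$, including $y_0$. It does not contain $w$.

If some $y\in U$ had $z(y)<z(w)$, making the exchanges along a simple path would move a point from $y_0$ to $y$, contradicting minimality. Hence $\ell_U(z)\ge1$.

No arc leaves $U$, so each slot has $D_j\cap U=\emptyset$ or $C_j\setminus U\subseteq D_j$. Either way, it gives $U$ as few points as it can. Thus $\ell_U(z)=\sum_i\delta_{M_i}(U)<1$, a contradiction. ∎

The second lemma is a version of the padding used in hardness proofs (e.g., Betzler and Dorn, 2010). Let $G$ be the additive group generated by the differences $\alpha_i-\alpha_j$. It is either dense in $\mathbb R$ or cyclic. In the cyclic case we normalise $\alpha$ to be integral with $G=\mathbb Z$.

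**Lemma 3.** *Let $z^0$ be the total of a possibly empty profile of linear orders, and let $x\in G^A$ satisfy $x(A)\in mG$. Then some profile of linear orders has total $x-z^0$, up to a constant vector.*

*Proof.* Subtracting a constant, assume $x(A)=0$. Then $x$ is a sum of vectors $(\alpha_i-\alpha_j)(e_a-e_b)$. To realise one of them up to a constant, take all $m!$ linear orders and swap $a$ and $b$ in one that has $b$ in position $i$ and $a$ in position $j$. To realise $-v_L$, take all linear orders except $L$. ∎

The third lemma is a converse to (1).

**Lemma 4.** *Let $\alpha$ be Plurality or Anti-Plurality, and let $F_s$ be $\alpha$-sound. Then $s$ can be rescaled to agree with $\alpha$ on linear orders, up to a constant. After this rescaling, for all $\succ$, $w$, and $U$, some completion $L$ of $\succ$ has $\ell_U(v_L)\le\ell_U(s_\succ)$.*

*Proof.* Let $\beta_j$ be the score that $s$ gives to position $j$ of a linear order. Suppose $\alpha_j=\alpha_k$ but $\beta_j>\beta_k$. Take all $m!$ linear orders, and in one of them move an alternative $a$ from position $k$ to position $j$ by a swap. All totals under $\alpha$ stay equal, while $a$ leads under $\beta$. In many copies of this profile plus one voter ranking $a$ last, $F_s$ elects $a$ and $\alpha$ does not. So $\beta$ is constant wherever $\alpha$ is. A single-voter profile then gives $\beta_1>\beta_m$, which proves the first claim.

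For the second, put $x(y)=m\lfloor n(s_\succ(w)-s_\succ(y))/m\rfloor$. Realise $x$ by Lemma 3 and add $n$ copies of $\succ$. Then $w$ is elected. By Soundness, there are completions $L_1,\dots,L_n$ such that, for all $y$,
$$\sum_{j=1}^n\bigl(v_{L_j}(y)-v_{L_j}(w)\bigr)\le-x(y)<n\bigl(s_\succ(y)-s_\succ(w)\bigr)+m.$$
Summing over $U$ gives $\min_L\ell_U(v_L)<\ell_U(s_\succ)+m|U|/n$. Let $n\to\infty$. ∎

### 3.1 Soundness and the Plurality Class

**Theorem 5.** *A voting rule satisfies Anonymity, Neutrality, Reinforcement, Continuity, and Plurality-Soundness if, and only if, it is induced by a positional scoring function such that, for every preference,*
$$s_\succ=0\text{ outside }T,\qquad 0\le s_\succ\le1\text{ on }T,\qquad s_\succ(T)\ge1.$$
*In particular, every such rule belongs to the Plurality Class.*

*Proof.* Suppose the axioms hold. By Theorem 1 the rule is some $F_s$, which we rescale as in Lemma 4. Shift the scores of the empty preference to 1. Every other preference has an alternative $w\notin T$, and $v_L(w)=0$ in all its completions.

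Lemma 4 with $U=\{y\}$ gives $s_\succ(y)\ge s_\succ(w)$ for all $y$. So the alternatives outside $T$ share the lowest score, which we shift to 0. Taking $U=T$ gives $s_\succ(T)\ge1$. Taking instead $w\in T$ and $U=\{y\}$ with $y\notin T$ gives $s_\succ(w)\le1$.

For the converse we check (1). If $w\in T$, use the menu $\{e_w\}$, for which $\delta(U)=-|U|\le\ell_U(s_\succ)$. Otherwise use $\{e_t:t\in T\}$, for which $\delta(U)=\mathbf 1[T\subseteq U]\le s_\succ(U)=\ell_U(s_\succ)$. ∎

The proof applies to any scoring function inducing the rule, so we obtain the following.

**Corollary 6.** *Normalise a rule in the Simple Plurality Class so that non-top alternatives receive 0 and the top of a linear order receives 1. It is Plurality-sound if, and only if, in every non-empty preference the score of a top alternative lies in $[1/|T|,1]$.*

The two ends of this range are the rule that splits one point equally and the Uniform Plurality rule.

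### 3.2 Soundness and the Anti-Plurality Class

**Theorem 7.** *A voting rule satisfies Anonymity, Neutrality, Reinforcement, Continuity, and Anti-Plurality-Soundness if, and only if, it is induced by a positional scoring function such that, for every preference,*
$$s_\succ=0\text{ outside }B,\qquad s_\succ\le0\text{ on }B,\qquad s_\succ(B)\ge-1,$$
*with $s_\succ(B)=-1$ whenever $|B|=1$.*

*Proof.* Suppose the axioms hold, and take $s$ as before. Shift the scores of the empty preference to 0. Every other preference has some $y\notin B$. Lemma 4 with $U=\{y\}$ gives $s_\succ(y)\ge s_\succ(w)$ for all $w$. So the alternatives outside $B$ share the highest score, which we shift to 0. Taking $w\notin B$ and $U=B$ gives $s_\succ(B)\ge-1$. If $B=\{w\}$, any singleton $U$ gives $s_\succ(w)\le-1$.

For the converse we check (1). If $B=\{w\}$, use the menu $\{-e_w\}=\{s_\succ\}$. Otherwise use $\{-e_b:b\in B\setminus\{w\}\}$, for which
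$$\delta(U)=-\mathbf 1[B\cap U\ne\emptyset]\le s_\succ(U)\le\ell_U(s_\succ).\qquad∎$$

Such a rule belongs to the Anti-Plurality Class provided that it ignores no non-empty preference. In the Simple subclass, each bottom alternative may lose at most $1/|B|$ points. This explains the first failure in Example 1.

### 3.3 The Best-Worst Rule

Theorems 5 and 7 show that all lottery rules for Plurality and Anti-Plurality are sound. This does not carry over to their sum, as we shall see in Theorem 11. The obstacle is an alternative in both $T$ and $B$. It can be placed first or last, but not both, so the two choices are not independent slots. We overcome this for the Expected rule by allowing each such alternative only one of its two roles, chosen at random.

**Theorem 8.** *For every $m\ge3$, the Expected rule for Best-Worst is sound.*

*Proof.* Consider a non-empty preference. Let $I=T\cap B$ be its set of isolated alternatives, and put $r=|I|$, $T^\circ=T\setminus I$, and $B^\circ=B\setminus I$. The sets $T^\circ$ and $B^\circ$ are non-empty and disjoint.

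In a uniformly random completion, an isolated alternative is first with probability $1/m$ and last with probability $1/m$. So the expected score vector $s=s_\succ$ is non-negative on $T^\circ$, non-positive on $B^\circ$, and zero elsewhere, with
$$s(T^\circ)=-s(B^\circ)=1-r/m.\tag{2}$$

For any distinct $t\in T$ and $b\in B$, some completion has $t$ first and $b$ last. Now fix an elected alternative $w$. For each ballot we choose disjoint non-empty sets $T'\subseteq T$ and $B'\subseteq B$, each of which either avoids $w$ or equals $\{w\}$. Then $M=\{e_t-e_b:t\in T',\,b\in B'\}$ is an available menu, and
$$\min_{z\in M}z(U)=\mathbf 1[T'\subseteq U]-\mathbf 1[B'\cap U\neq\emptyset].$$

*Case 1: $w\in T$.* This includes the empty preference. Take $T'=\{w\}$ and $B'=B\setminus\{w\}$. Then $\delta(U)=-\mathbf 1[B\cap U\ne\emptyset]-|U|$, and (1) holds.

*Case 2: $B=\{w\}$.* Take $T'=T$ and $B'=B$. Then $s$ is an average of vectors in $M$, so (1) holds.

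*Case 3: $B^\circ=\{w\}$ and $r\ge1$.* Pick $c\in I$, and take $T'=T\setminus\{c\}$ and $B'=\{c\}$. Here
$$\ell_U(s)=s(U\cap T^\circ)+|U|(1-r/m)\ge0,$$
while $\delta(U)\le\mathbf 1[T'\subseteq U]$. If $T'\subseteq U$, then $T^\circ\subseteq U$ and $|U|\ge r$, so
$$\ell_U(s)\ge(r+1)(1-r/m)=1+r(m-r-1)/m\ge1.$$
Again (1) holds.

*Case 4: $w\notin T$ and $B^\circ\ne\{w\}$.* The sets $\{w\}$, $T^\circ$, and $B^\circ\setminus\{w\}$ are non-empty, disjoint, and outside $I$. Hence $r\le m-3$. Choose a uniformly random subset $J\subseteq I$, independently for different ballots, and take
$$T'=T^\circ\cup J,\qquad B'=(B^\circ\setminus\{w\})\cup(I\setminus J).$$
The menu gives $w$ no points, and $\ell_U(s)\ge s(U)$ because $s(w)\le0$. By (2), inequality (1) holds for three kinds of set $U$:

- If $T^\circ\not\subseteq U$ and $U\cap B^\circ\neq\emptyset$, then $\delta(U)=-1\le s(U)$.
- If $T^\circ\not\subseteq U$ and $U\cap B^\circ=\emptyset$, then $\delta(U)\le0\le s(U)$.
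- If $T^\circ\subseteq U$ and $U\cap B^\circ\ne\emptyset$, then $\delta(U)\le0\le s(U)$.

There remain the sets with $T^\circ\subseteq U$ and $U\cap B^\circ=\emptyset$, for which $s(U)=1-r/m$. We have $\delta(U)=1$ if $J=I\cap U$, which happens with probability $2^{-r}$. Otherwise $\delta(U)\le0$. Setting $\theta=2^{m-1}$, we get
$$\mathbb E\,\theta^{\delta(U)-\ell_U(s)}\le\theta^{r/m}\Bigl(2^{-r}+\frac{1-2^{-r}}{\theta}\Bigr)=2^{-r/m}\Bigl(1+\frac{2^r-1}{2^{m-1}}\Bigr).$$

We claim this is at most 1. Since $2^{r/m}\ge1+2r/(3m)$, it suffices that $3m(2^r-1)\le r2^m$. As $2^m/m$ is increasing and $m\ge r+3$, it suffices in turn that $3(r+3)(2^r-1)\le8r2^r$. This is immediate for $r\in\{0,1\}$, and follows from $3(r+3)\le8r$ for $r\ge2$.

So in all four cases $\mathbb E\,\theta^{\delta(U)-\ell_U(s)}\le1$ for every $U$. Define
$$X_U=\sum_i\bigl(\delta_{M_i}(U)-\ell_U(s_{\succ_i})\bigr).$$
Independence gives $\mathbb E\,\theta^{X_U}\le1$, and Markov's inequality gives $\Pr[X_U\ge1]\le2^{1-m}$. There are only $2^{m-1}-1$ sets $U$, so some choice of menus has $X_U<1$ for all of them. Since $w$ is elected, $\sum_i\delta_{M_i}(U)\le X_U<1$ for all $U$. By Lemma 2, $w$ is a possible winner. ∎

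### 3.4 Lottery Rules for Arbitrary Scoring Vectors

Our counterexamples share one pattern. Take a lottery rule and a profile with aggregate score $S$, and let $z^0$ be the total of one completion. Call an alternative *fixed* if its total is the same in all completions. A *barrier* is a vector $u\ge S$ such that $u-z^0\in G^A$ and no completion has a total $z\le u$.

**Lemma 9.** *A lottery rule is unsound if some profile has*

*(a) a fixed alternative and an aggregate score $S\in z^0+G^A$ that is not the total of any completion; or*

*(b) two fixed alternatives and a barrier $u$.*

*If in (b) we have $u>S$ in every coordinate, then in some profile the unique winner is not a possible winner.*

*Proof.* In case (a), $u=S$ is a barrier, because all totals have coordinate sum $S(A)$. Let $w$ be fixed. In case (b), let $w$ and $w'$ be fixed. Lower $u(w)$ to $S(w)$, and raise $u(w')$ by an element of $G$ so that $(u-z^0)(A)\in mG$. The result is still a barrier.

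In both cases, Lemma 3 with $x=z^0-u$ provides linear orders with total $-u$, up to a constant. Add them to the profile. The vector $S-u$ is non-positive and vanishes at $w$, so $w$ is elected, and uniquely so under the strictness assumption. For every completion, $z-u$ vanishes at $w$ and is positive somewhere. So $w$ is not a possible winner. ∎

**Theorem 10.** *Let $m\ge4$. Some lottery rule for $\alpha$ is sound if, and only if, $\alpha$ is Best-Worst or $k$-approval for some $k$.*

*Proof.* Theorem 8 covers Best-Worst. For $k$-approval, split a preference into layers by repeatedly removing its top. Average uniformly over the completions that list the layers in this order. This defines a lottery rule. Let $C$ be the layer covering position $k$, and let $h\ge1$ be the number of points it receives. All other layers have constant scores.

If $w\notin C$, use the slot $(C,h)$. The average of this menu is $s_\succ$, so (1) holds. If $w\in C$, give $w$ a point and use the slot $(C\setminus\{w\},h-1)$. Compared with $s_\succ$, the average of this menu is no smaller at $w$ and no larger elsewhere, so (1) holds again.

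Conversely, suppose some lottery rule is sound. Call $g=\alpha_j-\alpha_{j+1}$ a *gap*. Suppose some $\gamma\in G$ satisfies $g/2\le\gamma<g$. Take one ballot that ties positions $j$ and $j+1$. Assigning $\alpha_{j+1}+\gamma$ to the two tied alternatives, and their actual scores to the rest, gives a barrier. This contradicts Lemma 9(b). Hence $G$ is not dense, so $G=\mathbb Z$, and every gap is 0 or 1.

If only one gap is non-zero, $\alpha$ is $k$-approval. Otherwise $\alpha$ contains a consecutive block $(h+1,h,\dots,h,h-1)$. A ballot tying these positions gives each tied alternative the integer score $h$, which no completion does. By Lemma 9(a), no alternative lies outside the block. So $\alpha$ is Best-Worst. ∎

**Theorem 11.** *Let $m\ge5$. Every lottery rule for $\alpha$ is sound if, and only if, $\alpha$ is Plurality or Anti-Plurality.*

*Proof.* Theorems 5 and 7 give the "if" direction. By Theorem 10, two cases remain. We apply Lemma 9(a) to both, using expected scores for all preferences not isomorphic to those described.

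For Best-Worst, consider a chain from $a$ down to $b$ that contains all alternatives except an isolated one. Place the isolated alternative first or last, each with probability $1/2$. The score vector is $(e_a-e_b)/2$. Take two such ballots, with distinct isolated alternatives $c$ and $d$, so that $S=e_a-e_b$. Any completion that gives $c$ and $d$ total zero has total $2(e_a-e_b)\ne S$. A fifth alternative is fixed.

For $k$-approval with $2\le k\le m-2$, consider a ballot that is linear except that positions $k-1,\dots,k+2$ hold two mutually incomparable chains of length two. Place either chain entirely above the other, each with probability $1/2$. Take one ballot with chains $a\succ b$ and $c\succ d$, and one with chains $a\succ d$ and $c\succ b$. Then $S$ gives one point to each of $a,b,c,d$, and all other alternatives are fixed. Among these four, the first ballot can approve $ab$, $cd$, or $ac$, and the second $ad$, $bc$, or $ac$. The two pairs always overlap, so $S$ is not the total of a completion. ∎

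We can now complete the classification for the Expected rule.

**Theorem 12.** *Let $m\ge13$. The Expected rule for $\alpha$ is sound if, and only if, $\alpha$ is Plurality, Anti-Plurality, or Best-Worst.*

*Proof.* By Theorems 5, 7, 8, and 10, it remains to exclude $k$-approval with $2\le k\le m-2$. First suppose $k\le m-4$. Choose distinct alternatives $w,c,d,a_1,\dots,a_5,b_1,\dots,b_5$. For each $i$ we build two ballots. Each is linear outside a window of positions, and the window holds two mutually incomparable chains. Below, each $*$ stands for an arbitrary further alternative.

- The first window covers positions $k-1,\dots,k+4$ and holds $a_i\succ b_i\succ *$ and $c\succ d\succ *$. Its two points go to $\{a_i,c\}$, $\{a_i,b_i\}$, or $\{c,d\}$. Of the 20 completions, these account for 12, 4, and 4.
- The second window covers positions $k,\dots,k+4$ and holds $b_i\succ *\succ *\succ *$ and the singleton $a_i$. Its point goes to $a_i$ with probability $1/5$, and otherwise to $b_i$.

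Let $z^0$ be the total when the windows approve $\{a_i,c\}$ and $\{b_i\}$ for every $i$. Every completion has total
$$z^0+\sum_i\Bigl(\lambda_i(e_{b_i}-e_c)+\nu_i(e_{a_i}-e_{b_i})+\mu_i(e_d-e_{a_i})\Bigr),\tag{3}$$
where $\lambda_i,\nu_i,\mu_i\in\{0,1\}$ and $\lambda_i+\mu_i\le1$. Each of these variables has expectation $1/5$, so $S=z^0+e_d-e_c$.

If (3) equalled $S$, the coordinates $b_i$ and $a_i$ would force $\lambda_i=\nu_i=\mu_i$ for every $i$. The coordinate $c$ would force some $\lambda_i=1$, contradicting $\lambda_i+\mu_i\le1$. Since $w$ is fixed, Lemma 9(a) applies.

If $k>m-4$, build the profile for $(m-k)$-approval and reverse all ballots. This replaces each $v_L$ by $\mathbf 1-v_L$, which preserves the hypotheses of Lemma 9(a). ∎

In this construction all alternatives end up tied. With more alternatives, we can do without ties.

**Proposition 13.** *Let $m\ge26$, and let $\alpha$ be none of Plurality, Anti-Plurality, and Best-Worst. Then in some profile the Expected rule has a unique winner, and it is not a possible winner.*

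*Proof.* We find a profile with two fixed alternatives and a barrier $u>S$. If $G$ is dense, or if $G=\mathbb Z$ and some gap is at least 3, use the two-way tie from Theorem 10 with $g/2<\gamma<g$, and add $g$ to the other coordinates of the barrier. So assume that $G=\mathbb Z$, all gaps are at most 2, and $\alpha_m=0$. We always take $u=\lfloor S\rfloor+\mathbf 1$.

*Case 1: $\alpha_i-\alpha_j\ge2$ for some $i<j\le m-1$ with $j-i\le4$.* Take $j-i$ minimal, so that all entries strictly between these positions equal $\alpha_i-1$. Let one ballot tie positions $i,\dots,j+1$. Their mean is below $\alpha_i-1$, so $u\le\alpha_i-1$ on the tied alternatives. One of them always receives $\alpha_i$.

*Case 2: Case 1 fails and $\alpha_{m-2}\ge2$.* Then $\alpha$ ends in $(3,2,0)$, $(2,2,0)$, or $(2,2,2,1,0)$. Tie the listed positions. For the first ending, one ballot gives $u=2$ on the tied alternatives, and one of them receives 3. For the other two, two identical ballots give $u=3$, and some tied alternative receives 2 from both.

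*Case 3: both cases fail.* Then all gaps are at most 1, and no two adjacent gaps are non-zero. As $\alpha$ is none of the three excluded vectors, $\alpha_k-\alpha_{k+1}=1$ for some $2\le k\le m-2$.

Suppose $k\le m-5$. Since Case 1 fails, $\alpha$ agrees with $k$-approval, up to a constant, on positions $k-1,\dots,k+4$. Use the construction of Theorem 12 with eleven indices $i$. Shorten the first window by one position, so that it holds $a_i\succ b_i$ and $c\succ d\succ *$. The expectations of $\lambda_i,\nu_i,\mu_i$ become $1/10,\,2/10,\,3/10$. Thus $u-z^0$ is $-1$ at $c$ and $0$ at each $a_i$ and $b_i$. By (3), a total $z\le u$ would need some $\lambda_i=1$ together with $\lambda_i\le\nu_i\le\mu_i$, which is impossible. Only 24 alternatives are not fixed.

If $k>m-5$, the agreement holds on positions $k-3,\dots,k+2$. Use the reversed construction with eleven indices, this time shortening $c\succ d\succ *$ to $c\succ d$. The sum in (3) changes sign, and the expectations are $3/10,\,2/10,\,1/10$. A total $z\le u$ would now need some $\mu_i=1$ together with $\mu_i\le\nu_i\le\lambda_i$, which is again impossible. ∎

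Some lower bound on $m$ is needed in Theorems 11 and 12.

**Proposition 14.** *For $m=4$, every lottery rule for 2-approval is sound.*

*Proof.* Fix $w$ and a preference. If no completion approves $w$, each approves all but one of the other three alternatives, so the vectors $v_L$ form a menu. Otherwise, the vectors that approve $w$ form a menu with one slot. They have $\ell_U\le0$, while all other $v_L$ have $\ell_U\ge0$. In both cases $\delta(U)=\min_L\ell_U(v_L)$, which gives (1). ∎

### 3.5 An Application to Approval Voting

An approval ballot is a non-empty proper subset of $A$. A *size approval rule* (Alcalde-Unzu and Vorsatz, 2009) gives $k_j$ points to each member of a ballot of size $j$, where we normalise $1=k_1\ge\dots\ge k_{m-1}\ge0$.

**Corollary 15.** *The following are equivalent for a size approval rule: (i) in every profile, each winner can be made a Plurality winner by having every voter vote for one of her approved alternatives; (ii) $k_j\ge1/j$ for all $j$.*

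*Proof.* Extend the rule to partial orders by giving $k_{|T|}$ to each top alternative, and constant scores for the empty preference. Both these scores and the possible Plurality winners depend only on the tops, and every approval ballot is the top of some preference. An empty preference does not affect the outcome and can be completed in favour of any winner. So (i) holds exactly when the extension is Plurality-sound. By Theorem 5 and its proof, this is equivalent to (ii). ∎

## 4 Conclusion

Requiring winners to be possible winners gives a new route to the Plurality Class: under the four standard axioms, no rule outside it is sound for Plurality. The requirement also separates the two Uniform rules, since only Uniform Plurality meets it. The table summarises our results on averaging.

| Scoring vector | All lottery rules sound ($m\ge5$) | Expected rule sound ($m\ge13$) | Some lottery rule sound ($m\ge4$) |
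|---|:-:|:-:|:-:|
| Plurality, Anti-Plurality | yes | yes | yes |
| Best-Worst | no | yes | yes |
| $k$-approval, $2\le k\le m-2$ | no | no | yes |
| All others | no | no | no |

Among elections with $m\ge4$, we leave the soundness of the Expected rule undecided only for $k$-approval with $2\le k\le m-2$ and $5\le m\le12$. It would be interesting to find the exact threshold. Another open problem is to describe all sound positional scoring rules for Borda, none of which is a lottery rule when $m\ge4$.

## References

Alcalde-Unzu, J. and Vorsatz, M. (2009). Size approval voting. *Journal of Economic Theory*, 144.

Baumeister, D., Faliszewski, P., Lang, J., and Rothe, J. (2012). Campaigns for lazy voters: Truncated ballots. *Proceedings of AAMAS*.

Baumeister, D. and Rothe, J. (2012). Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Information Processing Letters*, 112.

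Betzler, N. and Dorn, B. (2010). Towards a dichotomy for the possible winner problem in elections based on scoring rules. *Journal of Computer and System Sciences*, 76.

Endriss, U. and Fioravanti, F. (2024). Voting with partial orders: The Plurality and Anti-Plurality Classes. arXiv:2404.17413.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, 7.

García-Lapresta, J. L., Marley, A. A. J., and Martínez-Panero, M. (2010). Characterizing best–worst voting systems in the scoring context. *Social Choice and Welfare*, 34.

Kenig, B. (2018). The complexity of the possible winner problem over partitioned preferences. arXiv:1802.09001.

Konczak, K. and Lang, J. (2005). Voting procedures with incomplete preferences. *Proceedings of the IJCAI Multidisciplinary Workshop on Advances in Preference Handling*.

Kruger, J. and Terzopoulou, Z. (2020). Strategic manipulation with incomplete preferences: Possibilities and impossibilities for positional scoring rules. *Proceedings of AAMAS*.

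Lu, T. and Boutilier, C. (2011). Robust approximation and incremental elicitation in voting protocols. *Proceedings of IJCAI*.

Myerson, R. B. (1995). Axiomatic derivation of scoring rules without the ordering assumption. *Social Choice and Welfare*, 12.

Ping, H. and Stoyanovich, J. (2023). Most expected winner: An interpretation of winners over uncertain voter preferences. *Proceedings of the ACM on Management of Data*, 1.

Xia, L. and Conitzer, V. (2011). Determining possible and necessary winners under common voting rules given partial orders. *Journal of Artificial Intelligence Research*, 41.

Young, H. P. (1975). Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28.
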